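\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal F}
\newcommand{\toL}{\overset{L}{\longrightarrow}}
\newcommand{\bt}{\bm\theta}
\newcommand{\bv}{\bm\vartheta}
\allowdisplaybreaks

\begin{document}

\title{\bf A short proof of the least squares limit theorem for matrix-variate integer-valued autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counts in social and economic studies often form a time series of matrices. For such data, Xu, Yang and Zhu introduced the MAT-INAR($p$) model, and their main theorem is the strong consistency and asymptotic normality of its iterated conditional least squares estimator. We give a short, self-contained proof. The idea is to linearize at the midpoint between the estimator and the true parameter, where the Kronecker product and the norm constraint leave no remainder. No preliminary rate of convergence is needed, and the same argument covers projection estimation. The theorem is false as printed: its covariance matrix omits the conditional heteroscedasticity caused by thinning, and a moment condition is missing. We prove it with the correct covariance, under a moment condition that we show to be necessary, and with the other hypotheses weakened.
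\end{abstract}

\section{Introduction}

Many data sets are classified in two ways at once, such as offences by type and by city. When they are recorded over time, they form a matrix-variate time series. Models for such series fall into two main families. One consists of the matrix factor models (\cite{Wang2019}). The other starts from the matrix autoregressive (MAR) model of \cite{Chen2021}, who proved a central limit theorem for its least squares estimator under independent errors. \cite{Li2021} extended this theorem to tensors and to several lags, and \cite{Hecq2026} developed inference for impulse responses.

For counts, multiplication is usually replaced by thinning (\cite{Steutel1979}). This leads to the integer-valued autoregressive (INAR) model of \cite{Alosh1987} and to its vector version (\cite{Latour1997}). \cite{Xu2025} combined thinning with the MAR structure in the MAT-INAR($p$) model. Variants with reduced rank, negative binomial thinning and signed thinning are studied by \cite{Cui2025}, \cite{Liu2026} and \cite{Cui2026}. Our subject is Theorem 4 of \cite{Xu2025}, the limit theorem for their iterated conditional least squares (ICLS) estimator.

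A proof has to deal with two issues. The first is that the criterion is not convex and depends on the coefficient matrices $\bm A,\bm B$ only through $\bm B\otimes\bm A$. The closest earlier argument is the proof of Theorem 3 in \cite{Chen2021}; we compare with it because we have not seen the supplement containing the proofs of \cite{Xu2025}. That argument establishes a $\sqrt T$ rate for the product, transfers the rate to the factors, and then expands the gradient equations and the norm constraint, using the rate to discard the remainders. We replace these steps by an identity. If $\|\widehat{\bm A}\|_F=\|\bm A\|_F$, and if $\bar{\bm A}=(\widehat{\bm A}+\bm A)/2$ and $\bar{\bm B}=(\widehat{\bm B}+\bm B)/2$, then
\begin{equation}\label{idea}
\widehat{\bm B}\otimes\widehat{\bm A}-\bm B\otimes\bm A
=\bar{\bm B}\otimes(\widehat{\bm A}-\bm A)+(\widehat{\bm B}-\bm B)\otimes\bar{\bm A},
\end{equation}
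and \emph{the two terms on the right are orthogonal}. Pythagoras' theorem then gives the consistency of the factors, and in the same way the invertibility of the limiting matrix. Since (\ref{idea}) is exact, the gradient equations become a linear system for the estimation error, with no remainder to bound.

The second issue is that the conditional variance of a thinned count grows with the count. The limiting covariance must therefore have the sandwich form known for scalar and vector models (\cite{Klimko1978,Freeland2005,Kirchner2017}). The formula printed in \cite{Xu2025} is the one for independent errors, and it fails already for Poisson innovations. Moreover, their assumption of second moments does not guarantee a $\sqrt T$ rate. We prove the corrected theorem and show that both corrections are forced. In particular, it covers every case in which the printed conclusion is true.

Several ingredients are classical, including the exactness of the midpoint rule for quadratic maps and the comparison of the criterion with its value at the truth. Adding the constraint to a singular normal matrix is taken from \cite{Chen2021} and goes back to \cite{Silvey1959}; see \cite{Shapiro1986} for the general theory of overparameterized models. We have not seen (\ref{idea}) used for this problem. The only limit theorems we quote are the ergodic theorem and the central limit theorem for stationary martingale differences.

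Section \ref{sec:2} describes the model. Sections \ref{sec:3} and \ref{sec:4} treat projection and ICLS estimation, and the main result is Theorem \ref{thm:ils}. Section \ref{sec:5} justifies the corrections, and Section \ref{sec:6} concludes. The proofs are in the Supplement Material at the end. The main theorem uses only its Sections A and B.

\section{Matrix-variate integer-valued autoregressive process}\label{sec:2}

\subsection{Matricial thinning operators}

For $a\in[0,1]$ and $y\in\mathbb N_0$, let $a\circ y$ be a sum of $y$ independent Bernoulli($a$) variables. For $\bm A\in[0,1]^{m\times m}$, $\bm B\in[0,1]^{n\times n}$ and $\bm Y\in\mathbb N_0^{m\times n}$, put
\[
(\bm A\circ_L\bm Y)_{i,j}=\sum_{k=1}^m a_{i,k}\circ y_{k,j},\qquad
(\bm Y\circ_R\bm B^\top)_{i,j}=\sum_{k=1}^n b_{j,k}\circ y_{i,k},
\]
with all counting variables independent. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product.

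\subsection{Definition of MAT-INAR($p$) process}

The model of \cite{Xu2025} is
\begin{equation}\label{model}
\bm Y_t=\sum_{l=1}^p\bm A_l\circ_L\bm Y_{t-l}\circ_R\bm B_l^\top+\bm{\mathcal E}_t,\qquad t\in\mathbb Z,
\end{equation}
where $\|\bm A_l\|=1$ and the $\bm{\mathcal E}_t$ are i.i.d.\ in $\mathbb N_0^{m\times n}$, with mean $\bm\Lambda$ and finite second moments. The innovation and the counting variables used at time $t$ are independent of each other and of $\F_{t-1}$, the $\sigma$-field of everything up to time $t-1$.

Let $d=mn$, $\bm y_t=\vc(\bm Y_t)$, $\bm\varepsilon_t=\vc(\bm{\mathcal E}_t)$, $\bm\lambda=\vc(\bm\Lambda)$ and $\bm\Phi_l=\bm B_l\otimes\bm A_l$. In (\ref{model}) one may thin on the left first, on the right first, or in one step as $\bm\Phi_l\circ_L\bm y_{t-l}$. Our results hold for all three readings, since each has the form
\begin{equation}\label{branch}
\bm y_t=\sum_{l=1}^p\sum_{j=1}^d\sum_{s=1}^{y_{t-l,j}}\bm\xi_{t,l,j,s}+\bm\varepsilon_t .
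\end{equation}
Here $\bm\xi_{t,l,j,s}\in\{0,1\}^d$ is the contribution of the $s$th unit in cell $j$ of $\bm y_{t-l}$. These vectors are independent, their law depends only on $(l,j)$, and their mean is the $j$th column of $\bm\Phi_l$.

\subsection{Probabilistic properties}

Let $\bm{\mathcal A}$ be the companion matrix with first block row $(\bm\Phi_1,\dots,\bm\Phi_p)$, blocks $\bm I_d$ just below the diagonal and zeros elsewhere. Let $\rho(\bm{\mathcal A})$ be its spectral radius.

\begin{assumption}\label{ass}
$\rho(\bm{\mathcal A})<1$, $\Cov(\bm\varepsilon_t)$ is nonsingular, and $\bm B_l\ne\bm0$ for every $l$.
\end{assumption}

\cite{Xu2025} assume in addition that $\bm A_l$, $\bm B_l$ and $\bm\Lambda$ are nonsingular, which we do not need. Define
\[
\bm X_t=(\bm y_t^\top,\dots,\bm y_{t-p+1}^\top,1)^\top,\qquad
\bm U_t=\bm y_t-\sum_{l=1}^p\bm\Phi_l\bm y_{t-l}-\bm\lambda .
\]
By (\ref{branch}), $E(\bm U_t\mid\F_{t-1})=\bm0$.

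\begin{proposition}\label{prop}
Under Assumption \ref{ass}, Model {\rm(\ref{model})} has a unique strictly stationary solution. It is ergodic and square integrable, and $\bm H:=E(\bm X_t\bm X_t^\top)$ is positive definite. If $E\|\bm{\mathcal E}_t\|^3<\infty$, then $E(\|\bm X_{t-1}\|^2\|\bm U_t\|^2)<\infty$.
\end{proposition}

Results of this kind are known (\cite{Latour1997,Szucs2014,Kevei2021}). A direct proof is in Section B. From now on $\bm Y_1,\dots,\bm Y_T$ are observed from the stationary solution, $T_0=T-p$, and $\sum_t$ runs over $p<t\le T$.

\section{Projection estimation}\label{sec:3}

\subsection{Projection method}

Let $\bt$ be the vector obtained by stacking
\[
\vc(\bm A_1),\ \vc(\bm B_1^\top),\ \dots,\ \vc(\bm A_p),\ \vc(\bm B_p^\top),\ \vc(\bm\Lambda).
\]
Any real vector $\bv$ of the same length has blocks $\bm A_l^{\vartheta},\bm B_l^{\vartheta},\bm\Lambda^{\vartheta}$ in this sense. Put
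\[
\bm\psi(\bv)=\vc\big(\bm B_1^\vartheta\otimes\bm A_1^\vartheta,\dots,\bm B_p^\vartheta\otimes\bm A_p^\vartheta,\vc(\bm\Lambda^\vartheta)\big).
\]
This map is quadratic, so its Jacobian $\bm J(\bv)$ is affine in $\bv$. Let $\bm\gamma_l(\bv)$ be $\bv$ with all blocks other than $\bm A_l^\vartheta$ set to zero, and let $\bm\Gamma(\bv)=(\bm\gamma_1(\bv),\dots,\bm\gamma_p(\bv))$. We omit the argument when $\bv=\bt$.

Call $\bv$ \emph{normalized} if $\|\bm A_l^\vartheta\|=1$ and $\langle\bm A_l^\vartheta,\bm A_l\rangle\ge0$ for all $l$. The second condition only chooses between the pairs $\pm(\bm A_l^\vartheta,\bm B_l^\vartheta)$. Every value of $\bm\psi(\cdot)$ is attained at a normalized vector. The normalized vectors form a closed set on which $\|\bm\psi(\bv)\|^2=\|\bv\|^2-p$. Hence any positive definite quadratic function of $\bm\psi(\bv)$ has a normalized global minimizer.

The model now reads $\bm y_t=(\bm X_{t-1}^\top\otimes\bm I_d)\bm\psi+\bm U_t$. With
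\begin{equation}\label{Ws}
\bm W_T=\frac1{T_0}\sum_t\bm X_{t-1}\bm X_{t-1}^\top\otimes\bm I_d,\qquad
\bm s_T=\frac1{T_0}\sum_t\bm X_{t-1}\otimes\bm U_t,
\end{equation}
the unrestricted least squares estimator of $\bm\psi$ is $\widetilde{\bm\psi}=\bm\psi+\bm W_T^{-1}\bm s_T$. The projection (PROJ) estimator $\widehat\bt_{pr}$ is a normalized minimizer of $\|\widetilde{\bm\psi}-\bm\psi(\bv)\|$. All estimators are taken measurable. They may be defined arbitrarily when $\bm W_T$ is singular, which a.s.\ happens only finitely often.

\subsection{The asymptotic property of PROJ estimator}

\begin{theorem}\label{thm:pr}
Under Assumption \ref{ass}, $\widetilde{\bm\psi}$ and $\widehat\bt_{pr}$ are strongly consistent. If also $E\|\bm{\mathcal E}_t\|^3<\infty$, then
\[
\sqrt{T_0}\,\big(\widetilde{\bm\psi}-\bm\psi,\ \widehat\bt_{pr}-\bt,\ \bm\psi(\widehat\bt_{pr})-\bm\psi\big)\toL(\bm z,\ \bm V\bm z,\ \bm J\bm V\bm z),\qquad \bm z\sim N(\bm0,\widetilde{\bm\Sigma}),
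\]
where $\bm V=(\bm J^\top\bm J+\bm\Gamma\bm\Gamma^\top)^{-1}\bm J^\top$ and
$\widetilde{\bm\Sigma}=E\big(\bm H^{-1}\bm X_{t-1}\bm X_{t-1}^\top\bm H^{-1}\otimes\bm U_t\bm U_t^\top\big)$.
\end{theorem}

These are the limit laws of Theorems 1--3 in \cite{Xu2025}, stated jointly and with the sandwich covariance.

\section{Iterated conditional least squares estimation}\label{sec:4}

Consider, for unrestricted real $\bv$, the criterion
\[
S_T(\bv)=\sum_t\Big\|\bm Y_t-\sum_{l=1}^p\bm A_l^\vartheta\bm Y_{t-l}(\bm B_l^\vartheta)^\top-\bm\Lambda^\vartheta\Big\|^2 .
\]
\cite{Xu2025} define the ICLS estimator as its minimizer, and compute it by solving the gradient equations one block at a time, starting from $\widehat\bt_{pr}$. To cover both descriptions, we let $\widehat\bt_{ils}$ be \emph{any normalized critical point of $S_T$ with $S_T(\widehat\bt_{ils})\le S_T(\widehat\bt_{pr})$}. A normalized global minimizer qualifies. So does the normalized limit of the iteration, when it exists, because each update annihilates one block of the gradient without increasing $S_T$.

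As in \cite{Xu2025}, let $\bm Q=E(\bm P_t\bm P_t^\top)+\sum_{l=1}^p\bm\gamma_l\bm\gamma_l^\top$, where
\[
\bm P_t^\top=\big(\bm B_1\bm Y_{t-1}^\top\otimes\bm I_m,\ \bm I_n\otimes\bm A_1\bm Y_{t-1},\ \dots,\ \bm B_p\bm Y_{t-p}^\top\otimes\bm I_m,\ \bm I_n\otimes\bm A_p\bm Y_{t-p},\ \bm I_{d}\big).
\]
This is the Jacobian of the conditional mean with respect to $\bt$, that is,
\begin{equation}\label{P}
\bm P_t^\top=(\bm X_{t-1}^\top\otimes\bm I_d)\bm J .
\end{equation}
The form of $\bm P_t$ requires the coordinates $\vc(\bm B_l^\top)$, and we read the printed theorem in these coordinates.

\begin{theorem}\label{thm:ils}
Under Assumption \ref{ass}, $\bm Q$ is positive definite and $\widehat\bt_{ils}\to\bt$ a.s. There are matrices $\bm Q_T\to\bm Q$ a.s.\ such that, a.s.\ for all large $T$,
\begin{equation}\label{exact}
\bm Q_T(\widehat\bt_{ils}-\bt)=\frac1{T_0}\sum_t\bm P_t\bm U_t .
\end{equation}
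If $E\|\bm P_t\bm U_t\|^2<\infty$, and in particular if $E\|\bm{\mathcal E}_t\|^3<\infty$, then
\begin{equation}\label{clt}
\sqrt{T-p}\,(\widehat\bt_{ils}-\bt)\toL N(\bm0,\bm Q^{-1}\bm\Omega\bm Q^{-1}),\qquad
\bm\Omega:=E(\bm P_t\bm U_t\bm U_t^\top\bm P_t^\top).
\end{equation}
\end{theorem}

\begin{remark}
The entries of $\bm A_l$ have a positive sum. By consistency, our sign convention therefore agrees for large $T$ with the observable rule that the entries of $\widehat{\bm A}_l$ have a positive sum.
\end{remark}

\section{Necessity of the corrections}\label{sec:5}

Theorem 4 of \cite{Xu2025} asserts (\ref{clt}) without the condition $E\|\bm P_t\bm U_t\|^2<\infty$, and with $\bm\Omega$ replaced by
\[
\bm\Omega_0=E(\bm P_t\bm\Sigma_U\bm P_t^\top),\qquad\bm\Sigma_U=E(\bm U_t\bm U_t^\top).
\]
The two covariances differ in the simplest case. Let $m=n=p=1$, $\bm B_1=b\in(0,1)$, and let the innovations be Poisson($\lambda$). Then $y_t$ is Poisson with mean $\mu=\lambda/(1-b)$, and $E(U_t^2\mid\F_{t-1})=b(1-b)y_{t-1}+\lambda$. By (\ref{clt}), the asymptotic variance of $\widehat b$ is
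\[
\mu^{-2}E\{(y_{t-1}-\mu)^2U_t^2\}=1-b^2+b(1-b)/\mu,
\]
in agreement with \cite{Freeland2005}. The printed formula gives $E(U_t^2)/\mu=1-b^2$. The next theorem treats all dimensions and orders.

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[\rm(i)] If $\sqrt{T_0}(\widehat\bt_{ils}-\bt)$ is bounded in probability, then $E\|\bm P_t\bm U_t\|^2<\infty$.
\end{itemize}
Suppose further that $\phi:=(\bm\Phi_l)_{i,j}\in(0,1)$ for some $l,i,j$.
\begin{itemize}
\item[\rm(ii)] If $E\varepsilon_{t,j}^3=\infty$, then $E\|\bm P_t\bm U_t\|^2=\infty$.
\item[\rm(iii)] If $E\|\bm P_t\bm U_t\|^2<\infty$ and $\Cov(\bm\varepsilon_t)$ has nonnegative entries, then $\bm\Omega\ne\bm\Omega_0$.
\end{itemize}
\end{theorem}

By (i), Theorem \ref{thm:ils} gives the limit law whenever $\sqrt{T_0}(\widehat\bt_{ils}-\bt)$ has one. Under the hypotheses of \cite{Xu2025} we have $0<|\det\bm\Phi_p|=|\det\bm{\mathcal A}|<1$, so $\bm\Phi_p$ is not an integer matrix and an entry $\phi\in(0,1)$ exists. Hence the printed conclusion fails, for instance, whenever the entries of $\bm{\mathcal E}_t$ are independent.

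\section{Conclusions}\label{sec:6}

Linearizing at the midpoint reduces the asymptotic theory of the PROJ and ICLS estimators to one deterministic lemma. The resulting equation (\ref{exact}) holds under second moments, and it determines both the limiting covariance and the exact moment condition. We have not treated order selection. One direction for further work is the limit law when $E\|\bm P_t\bm U_t\|^2=\infty$, which (\ref{exact}) reduces to a question about the martingale $\sum_t\bm P_t\bm U_t$.

\appendix
\section*{Supplement Material}

\section{Proofs of Theorems \ref{thm:pr} and \ref{thm:ils}}

The following lemma is deterministic.

\begin{lemma}\label{lem}
Let $\|\bm A_l\|=1$ and $\bm B_l\neq\bm0$ for all $l$. Let symmetric matrices $\bm W_T$ converge to a positive definite $\bm W$, let $\bm s_T\to\bm0$, and put
\[
L_T(\bv)=\bm\Delta(\bv)^\top\bm W_T\bm\Delta(\bv)-2\bm s_T^\top\bm\Delta(\bv),\qquad\bm\Delta(\bv)=\bm\psi(\bv)-\bm\psi .
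\]
Let $\widehat\bt=\widehat\bt_T$ be normalized critical points of $L_T$ with $\limsup_TL_T(\widehat\bt)\le0$. Then $\bm Q_W:=\bm J^\top\bm W\bm J+\bm\Gamma\bm\Gamma^\top$ is positive definite, $\widehat\bt\to\bt$, and $\bm Q_T(\widehat\bt-\bt)=\bm J^\top\bm s_T$ for some matrices $\bm Q_T\to\bm Q_W$.
\end{lemma}

\begin{proof}
The blocks of $\bm J(\bv)\bm h$ are $\bm B_l^\vartheta\otimes\bm A_l^h+\bm B_l^h\otimes\bm A_l^\vartheta$ and $\bm\Lambda^h$. If $\bm\Gamma(\bv)^\top\bm h=\bm0$, that is, if $\langle\bm A_l^\vartheta,\bm A_l^h\rangle=0$ for all $l$, then the two Kronecker products are orthogonal, and
\begin{equation}\label{pyth}
\|\bm J(\bv)\bm h\|^2=\sum_{l=1}^p\big(\|\bm B_l^\vartheta\|^2\|\bm A_l^h\|^2+\|\bm A_l^\vartheta\|^2\|\bm B_l^h\|^2\big)+\|\bm\Lambda^h\|^2 .
\end{equation}
Put $\bm\delta=\widehat\bt-\bt$ and $\bar\bt=(\widehat\bt+\bt)/2$. Identity (\ref{idea}), which is checked by expanding, and $2\langle\bar{\bm A}_l,\widehat{\bm A}_l-\bm A_l\rangle=\|\widehat{\bm A}_l\|^2-\|\bm A_l\|^2=0$ give
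\begin{equation}\label{mid}
\bm\Delta(\widehat\bt)=\bm J(\bar\bt)\bm\delta,\qquad\bm\Gamma(\bar\bt)^\top\bm\delta=\bm0 .
\end{equation}

\emph{Invertibility.} If $\bm h^\top\bm Q_W\bm h=0$, then $\bm J\bm h=\bm0$ and $\bm\Gamma^\top\bm h=\bm0$. So $\bm h=\bm0$ by (\ref{pyth}) with $\bv=\bt$.

\emph{Consistency.} Since $L_T\ge\lambda_{\min}(\bm W_T)\|\bm\Delta\|^2-2\|\bm s_T\|\|\bm\Delta\|$, we have $\bm\Delta(\widehat\bt)\to\bm0$. By (\ref{mid}), each term of (\ref{pyth}) with $(\bv,\bm h)=(\bar\bt,\bm\delta)$ tends to zero. Thus $\widehat{\bm\Lambda}\to\bm\Lambda$. Also $\widehat{\bm B}_l\to\bm B_l$, because normalization gives $\|\bar{\bm A}_l\|^2\ge1/2$. Then $\bar{\bm B}_l\to\bm B_l\ne\bm0$, so $\widehat{\bm A}_l\to\bm A_l$.

\emph{Linear equation.} The gradient condition is $\bm J(\widehat\bt)^\top\bm W_T\bm\Delta(\widehat\bt)=\bm J(\widehat\bt)^\top\bm s_T$. As $\bm J(\cdot)$ is affine, the right side equals $\bm J^\top\bm s_T+\bm R(\bm s_T)\bm\delta$ for a fixed linear matrix-valued map $\bm R$. By (\ref{mid}), the condition therefore reads $\bm Q_T\bm\delta=\bm J^\top\bm s_T$, where
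\[
\bm Q_T:=\bm J(\widehat\bt)^\top\bm W_T\bm J(\bar\bt)+\bm\Gamma(\bar\bt)\bm\Gamma(\bar\bt)^\top-\bm R(\bm s_T)\longrightarrow\bm Q_W.\qedhere
\]
\end{proof}

Now let $\bm W_T,\bm s_T$ be as in (\ref{Ws}). Proposition \ref{prop} and the ergodic theorem give
\begin{equation}\label{lln}
\bm W_T\to\bm W:=\bm H\otimes\bm I_d,\qquad\bm s_T\to E(\bm X_{t-1}\otimes\bm U_t)=\bm0\qquad\text{a.s.}
\end{equation}
We also use the martingale central limit theorem of \cite{Billingsley1961} and \cite{Ibragimov1963}, in its vector form: if $\{\bm Z_t\}$ is a stationary ergodic sequence of square integrable martingale differences, then $T_0^{-1/2}\sum_t\bm Z_t\toL N(\bm0,E\bm Z_t\bm Z_t^\top)$.

\begin{proof}[Proof of Theorem \ref{thm:pr}]
By (\ref{lln}), $\widetilde{\bm\psi}\to\bm\psi$ a.s. Up to an additive constant, $\|\widetilde{\bm\psi}-\bm\psi(\bv)\|^2$ is $L_T(\bv)$ with $(\bm I,\widetilde{\bm\psi}-\bm\psi)$ in place of $(\bm W_T,\bm s_T)$, and $\min L_T\le L_T(\bt)=0$. Lemma \ref{lem} gives $\widehat\bt_{pr}-\bt=(\bm V+o(1))(\widetilde{\bm\psi}-\bm\psi)\to\bm0$ a.s., and (\ref{mid}) gives $\bm\Delta(\widehat\bt_{pr})=(\bm J+o(1))(\widehat\bt_{pr}-\bt)$. Under third moments, the central limit theorem applies to $\bm X_{t-1}\otimes\bm U_t$, and Slutsky's lemma finishes the proof.
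\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ils}]
We have
\[
S_T(\bv)=\sum_t\|\bm U_t-(\bm X_{t-1}^\top\otimes\bm I_d)\bm\Delta(\bv)\|^2=S_T(\bt)+T_0L_T(\bv).
\]
For a global minimizer, $L_T(\widehat\bt_{ils})\le L_T(\bt)=0$. In general, $L_T(\widehat\bt_{ils})\le L_T(\widehat\bt_{pr})\to0$ a.s., since $\widehat\bt_{pr}$ is consistent. By (\ref{lln}), Lemma \ref{lem} applies on almost every path. By (\ref{P}), $\bm Q_W=\bm Q$ and $\bm J^\top\bm s_T=T_0^{-1}\sum_t\bm P_t\bm U_t$. This proves everything up to and including (\ref{exact}). The central limit theorem for $\bm P_t\bm U_t$ and Slutsky's lemma give (\ref{clt}). Third moments suffice by Proposition \ref{prop}, because $\bm P_t\bm U_t=\bm J^\top(\bm X_{t-1}\otimes\bm U_t)$.
\end{proof}

\section{Proof of Proposition \ref{prop}}

Let $r\in\{2,3\}$ with $E\|\bm\varepsilon_t\|^r<\infty$. Constants $C$ depend only on the model. Given $\F_{t-1}$, each coordinate of $\bm U_t-(\bm\varepsilon_t-\bm\lambda)$ is a sum of $\nu\le C\|\bm X_{t-1}\|$ independent centred variables bounded by one, so its fourth moment is at most $3\nu^2$. Since $\|\bm X_{t-1}\|\ge1$, every solution of (\ref{branch}) satisfies
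\begin{equation}\label{mom}
E(\|\bm U_t\|^r\mid\F_{t-1})\le C\|\bm X_{t-1}\|^{r/2}.
\end{equation}

\emph{Moments.} Run (\ref{branch}) from $\bm y_t=\bm0$ for $t\le0$. Then $\bm y_t=\sum_{s=0}^{t-1}\bm G_s(\bm\lambda+\bm U_{t-s})$, where $\bm G_s$ is the upper left $d\times d$ block of $\bm{\mathcal A}^s$ and $\sum_s\|\bm G_s\|<\infty$. The numbers $a_k=\max_{t\le k}(E\|\bm y_t\|^r)^{1/r}$ are finite by induction. By (\ref{mom}) and the inequalities of Minkowski and Jensen, $a_k\le C(1+a_k)^{1/2}$. Hence $\sup_ka_k<\infty$.

\emph{Existence.} We iterate backwards, as in \cite{Loynes1962}. Let $\bm y_t^{(k)}$ vanish for $t\le-k$ and follow (\ref{branch}) afterwards, with the same $\bm\xi$'s and $\bm\varepsilon$'s for all $k$. It is nondecreasing in $k$ and bounded in $L^r$, so it has a limit $\bm y_t\in L^r$. Being integer-valued, it equals this limit for large $k$, so $\{\bm y_t\}$ solves (\ref{branch}). The limit is a fixed function of the i.i.d.\ inputs at times $t,t-1,\dots$, and is therefore stationary and ergodic. By (\ref{mom}) with $r=2$, $E(\|\bm X_{t-1}\|^2\|\bm U_t\|^2)\le CE\|\bm X_{t-1}\|^3$, which is finite under third moments.

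\emph{Uniqueness.} Any stationary solution satisfies $\bm y_t'\ge\bm y_t^{(k)}$ entrywise. Given $\F_{-k}$, the mean of the difference is the first block of $\bm{\mathcal A}^{t+k}\vc(\bm y'_{-k},\dots,\bm y'_{-k-p+1})$, which tends to zero in probability as $k\to\infty$. By the conditional Markov inequality, $\bm y_t'=\bm y_t$ a.s.

\emph{Positivity of $\bm H$.} Suppose that $c+\sum_{l=0}^{p-1}\bm v_l^\top\bm y_{t-l}=0$ a.s. If $l$ is the first index with $\bm v_l\ne\bm0$, the variance of the left side given $\F_{t-l-1}$ is at least $\bm v_l^\top\Cov(\bm\varepsilon_t)\bm v_l>0$, a contradiction. So all $\bm v_l$ vanish, and then $c=0$. \qed

\section{Proof of Theorem \ref{thm:sharp}}

(i) We use excursions. The link between $\sqrt T$ behaviour and square integrable excursion sums is known (\cite{ChenX1999,Bednorz2008}), and we prove the part we need. The process $\{\bm X_t\}$ is a stationary ergodic Markov chain on a countable set. Fix a state $x$ of positive probability. Let $E_x$ denote expectation given $\bm X_0=x$, and let $\tau$ be the first return time to $x$. Kac's formula states that, for $f\ge0$,
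\begin{equation}\label{kac}
E_x\sum_{t=1}^\tau f(\bm X_{t-1},\bm X_t)=Ef(\bm X_0,\bm X_1)/P(\bm X_0=x).
\end{equation}
In particular $E_x\tau<\infty$. Let $Z_t$ be a coordinate of $\bm P_t\bm U_t$. It is an integrable function of $(\bm X_{t-1},\bm X_t)$. Put $M_k=Z_1+\dots+Z_k$. By (\ref{exact}) and stationarity, $\{M_k/\sqrt k\}$ is tight, and it remains so given $\bm X_0=x$.

For $q\in(0,1)$, let $K$ be independent of the chain, with $P(K=k)=(1-q)q^k$ for $k\ge0$. Since $(1-q)EK\le1$, the variables $\sqrt{1-q}\,M_K$ form a tight family. So there is $c>0$ such that, with $u=c\sqrt{1-q}$, the number $\chi=E_xe^{\mathrm iuM_K}$ satisfies $|\chi|\ge1/2$ for all $q$. The strong Markov property gives
\[
\chi=(1-q)E_x\sum_{k=0}^{\tau-1}q^ke^{\mathrm iuM_k}+\chi\,E_x(q^\tau e^{\mathrm iuM_\tau}),
\]
and hence
\[
E_x\{q^\tau(1-\cos uM_\tau)\}\le\big|1-E_x(q^\tau e^{\mathrm iuM_\tau})\big|\le2(1-q)E_x\tau .
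\]
Divide by $1-q$ and let $q\uparrow1$. Fatou's lemma yields $c^2E_xM_\tau^2\le4E_x\tau<\infty$.

The martingale $M_{k\wedge\tau}$ is dominated by $\sum_{t=1}^{\tau}|Z_t|$, which is integrable by (\ref{kac}). Thus $M_{k\wedge\tau}=E_x(M_\tau\mid\F_k)$, and orthogonality of its increments gives $E_x\sum_{t=1}^\tau Z_t^2\le E_xM_\tau^2<\infty$. By (\ref{kac}) again, $EZ_t^2<\infty$.

\medskip
(ii) By (\ref{branch}),
\[
\bm\Sigma_t:=E(\bm U_t\bm U_t^\top\mid\F_{t-1})=\Cov(\bm\varepsilon_t)+\sum_{l',j'}y_{t-l',j'}\bm D_{l',j'},\qquad\bm D_{l',j'}=\Cov(\bm\xi_{t,l',j',1}).
\]
In each reading of (\ref{model}), every coordinate of $\bm\xi_{t,l',j',1}$ is a product of one or two members of a family of independent Bernoulli variables. So $\bm D_{l',j'}$ has nonnegative entries. Also $(\bm D_{l,j})_{i,i}=\phi(1-\phi)$.

Let $\bm h$ be $\bt$ with its $\bm A$-blocks set to zero. Then $\bm J\bm h=\bm\psi$, so $\bm P_t^\top\bm h=\bm\mu_t:=E(\bm y_t\mid\F_{t-1})$. This vector is nonnegative and $\mu_{t,i}\ge\phi\,y_{t-l,j}$. Therefore
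\[
E(\bm h^\top\bm P_t\bm U_t)^2=E(\bm\mu_t^\top\bm\Sigma_t\bm\mu_t)\ge\phi^3(1-\phi)Ey_{t-l,j}^3\ge\phi^3(1-\phi)E\varepsilon_{t,j}^3=\infty .
\]

(iii) Now $\bm\Sigma_U=E\bm\Sigma_t$ has nonnegative entries, and so do the matrices $\bm G_s$ of Section B. Since $\bm y_t=\sum_{s\ge0}\bm G_s(\bm\lambda+\bm U_{t-s})$ in $L^2$ and the $\bm U_t$ are uncorrelated, all autocovariances of $\{\bm y_t\}$ are nonnegative. The entries of $\bm\Sigma_t$ and $\bm\mu_t$ are affine functions of past counts with nonnegative slopes. Let $\bm g$ be the coordinate vector of $\lambda_i$ in $\bt$, so that $\bm P_t^\top\bm g$ is the $i$th coordinate vector of $\mathbb R^d$. With $\bm h$ as in (ii),
\[
\bm g^\top(\bm\Omega-\bm\Omega_0)\bm h=\sum_{k=1}^d\Cov\big((\bm\Sigma_t)_{i,k},\mu_{t,k}\big)\ge\phi^2(1-\phi)\Var(y_{t-l,j})>0 .
\]
Hence $\bm\Omega\ne\bm\Omega_0$. \qed

\end{document}
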